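\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\e}{{\bm{e}}}
\newcommand{\one}{{\bm{1}}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sW}{\mathsf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Maximal Inequalities with Arbitrarily Many Indices]{The Best Second-Moment Maximal Inequality for Separately Exchangeable Arrays with Arbitrarily Many Indices}
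\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper finds the best second-moment maximal inequality for the Hoeffding components of separately exchangeable empirical processes that holds uniformly in the number $K$ of indices. For every marginal law and every pointwise measurable class with a square-integrable envelope, the optimal bound equals the Hilbert--Schmidt norm of the smallest ellipsoid containing the centred class. Arrays with pairwise independent entries approach it as $K\to\infty$, simultaneously for all sample sizes of at least two per index. In particular, no bound free of $K$ exists for the empirical distribution function of a continuous variable. We also show that the top Hoeffding projection can approximate any orthogonal projection on a finite-dimensional space of centred functions. The proofs rest on a construction that rearranges orthogonal centred functions so that their Walsh spectra are almost disjoint.
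\end{abstract}
\maketitle

\section{Introduction}

This paper determines how far the maximal inequalities of \citet{Chiang} for separately exchangeable (SE) arrays can be freed from their dependence on the number $K$ of indices. Those inequalities control the Hoeffding components $H_\bN^\e$ of a sample mean. In the notation recalled below, the global one reads
\begin{equation}\label{eq:chiang}
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\le C_{K,q}\,J_\e(1)\,\|F\|_{P,q\vee2}.
\end{equation}
For a component of order $k$, the quantity $J_\e$ integrates the power $k/2$ of a uniform entropy. If $\calF$ consists of one function and $q=2$, the left side is at most its standard deviation, whatever $K$ is. The right side deteriorates with the order through both $C_{K,q}$ and $J_\e$. We ask for which classes this loss can be avoided, and what the best bound then is.

Earlier work on SE arrays keeps $K$ fixed. This is so in \citet{DDG} and \citet{CKS}, and in \citet{CC}, which supersedes \citet{Chiang} and applies its inequalities to debiased machine learning. For $U$-statistics and $U$-processes of growing order, \citet{SCK} and \citet{MY} give upper bounds with explicit dependence on the order. We know of no result that identifies the optimal bound for a general given class.

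We identify it for the second moment. Fix a marginal law $P$ and a pointwise measurable class $\calF$ with envelope in $L^2(P)$. For $q=2$, the supremum of the left side of \eqref{eq:chiang} over all $K$ and all arrays is exactly
\begin{equation}\label{eq:Gamma}
\Gamma_P(\calF)=\sup\ \tr\Bigl[\bigl(\sqrt{\nu_a\nu_b}\,\Cov_P(f_a,f_b)\bigr)_{a,b\le p}^{1/2}\Bigr]\in[0,\infty].
\end{equation}
Here the square root is the matrix square root, and the supremum runs over finite lists $f_1,\dots,f_p\in\calF$ and positive weights $\nu_a$ summing to one. The number $\Gamma_P(\calF)$ is finite precisely when the centred class lies in a Hilbert--Schmidt ellipsoid of $L^2(P)$. The lower bound holds for any sample sizes of at least two per index, so it persists in large samples.

For $q>2$, no bound free of $K$ exists unless every member of $\calF$ is almost surely constant. For $1\le q<2$, the supremum lies between $\Gamma_P(\calF)/2$ and $\Gamma_P(\calF)$, provided that samples of size one are allowed. Finiteness of all the integrals $J_\e(1)$ turns out to be neither necessary nor sufficient for a bound free of $K$.

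The upper bound is elementary. The quantity $\Gamma_P(\calF)$ is a $2$-summing norm \citep{DJT}, and it bounds every process whose covariance is dominated by that of the class. The difficulty is to show that SE arrays are as bad as arbitrary processes with this covariance. We use arrays obtained by adding independent elements of $\Ft^m$ and applying a fixed map. They single out the Walsh basis, whereas the worst basis for $\calF$ need have no algebraic structure. Our main lemma chooses the map so that the Walsh basis imitates any prescribed one.

The proof of that lemma borrows three ideas from quantum information, although it needs no result from that field. They are the recursive repeat-until-success scheme of \citet{Vaidman}, one-bit teleportation \citep{ZLC}, and the universality of classical gates combined with a Hadamard gate \citep{Shi}. What we add is a way of making all the adaptive choices in such a scheme through one fixed change of variables. The closest analytic precedent is the characterisation of Hilbert spaces by \citet{Kwapien}; see Remark \ref{rem:operators}.

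We adopt the setting of \citet{Chiang}. Let $P$ be a probability measure on a standard Borel space $S$. A \emph{$K$-way array with marginal $P$} is a family $(X_\bi)_{\bi\in\mathbb N^K}$ of $S$-valued random variables, each with law $P$, that has the following properties.
\begin{enumerate}
\item[(SE)] Its law is unchanged when the $K$ indices are permuted separately.
\item[(D)] Two subfamilies are independent if every index of one differs from every index of the other in all $K$ coordinates.
\end{enumerate}
Equivalently \citep[Chapter 7]{Kallenberg}, there are i.i.d.\ uniform variables $U_{\bm j}$ and a measurable map $\tau$ such that
\begin{equation}\label{eq:AHK}
X_\bi=\tau\bigl(\{U_{\bi\odot\e}\}_{\e\in\{0,1\}^K\setminus\{\bm0\}}\bigr).
\end{equation}
For $\bN=(N_1,\dots,N_K)$, put $[\bN]=\prod_j\{1,\dots,N_j\}$, $N=\prod_jN_j$ and $n=\min_jN_j$, and write
\[
\E_Nf=\frac1N\sum_{\bi\in[\bN]}f(X_\bi).
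\]
Throughout, $\calF$ is a nonempty pointwise measurable class of real functions on $S$ with an envelope $F\in L^2(P)$.

\subsection{Notation}
The symbol $\odot$ is the coordinatewise product, and $\one=(1,\dots,1)$. We write $\|H\|_\calF=\sup_{f\in\calF}|H(f)|$, use $|\cdot|_\infty$ for the maximum norm, and use $\preceq$ for the order on symmetric matrices.

A \emph{cube} is a space $G=\Ft^m$ with its dot product and its uniform law. Expectations over a variable in a cube refer to this law. A map between cubes is \emph{balanced} if it carries the uniform law to the uniform law. For $\Phi:G\to\R^p$ and a norm $\|\cdot\|$ on $\R^p$, set
\[
\widehat\Phi(a)=\E_z\bigl[\Phi(z)(-1)^{a\cdot z}\bigr],\qquad \calN(\Phi)=\sum_{a\in G}\|\widehat\Phi(a)\|^2 .
\]

\section{Main Results}

We begin with the Hoeffding decomposition of \citet{CKS}. Let $E_j$ integrate out every variable $U_{\bi\odot\e}$ in \eqref{eq:AHK} that has $e_j=1$. These operators are commuting orthogonal projections. For $\e\ne\bm0$, define
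\[
(\pi_\e f)_\bi=\prod_{j:e_j=1}(\mathrm{Id}-E_j)\prod_{j:e_j=0}E_j\ f(X_\bi).
\]
This variable depends on $\bi$ only through $\bi\odot\e$, so we may index it by $I_{\bN,\e}=\{\bi\odot\e:\bi\in[\bN]\}$. Then
\[
\E_Nf-Pf=\sum_{\e\ne\bm0}H_\bN^\e(f),\qquad
H_\bN^\e(f)=\frac1{|I_{\bN,\e}|}\sum_{\bi\in I_{\bN,\e}}(\pi_\e f)_\bi .
\]
We abbreviate $(\pi_\e f)_\one$ to $\pi_\e f$.

The first result is the elementary half of the identity.

\begin{theorem}[Maximal inequality free of $K$]\label{thm:upper}
For every $K$, every $K$-way array with marginal $P$, every $\bN$ and every $\e\ne\bm0$,
\[
|I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^2\bigr)^{1/2}\le\Gamma_P(\calF).
\]
\end{theorem}

\begin{proof}
Pointwise measurability and dominated convergence reduce the claim to countable classes. Monotone convergence reduces it to $\calF=\{f_1,\dots,f_p\}$.

Suppose that $\bi,\bi'\in I_{\bN,\e}$ differ in coordinate $j$. Then $(\pi_\e f_b)_{\bi'}$ involves none of the latent variables whose $j$th index is $i_j$, and $(\pi_\e f_a)_\bi$ integrates to zero over those variables. The two are therefore orthogonal. Hence the vector $|I_{\bN,\e}|^{1/2}(H_\bN^\e(f_a))_{a\le p}$ has second-moment matrix $(\E[\pi_\e f_a\,\pi_\e f_b])_{a,b}$. This matrix is dominated by $(\Cov_P(f_a,f_b))_{a,b}$, because $\pi_\e$ is an orthogonal projection that annihilates constants. Lemma \ref{lem:Gamma}(i) completes the proof.
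\end{proof}

This argument uses only covariances. Our main result says that it nevertheless cannot be improved, for any class or any marginal law.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $0<c<\Gamma_P(\calF)$. For all sufficiently large $K$, there is a $K$-way array with marginal $P$ and pairwise independent entries such that $H_\bN^\one=\E_N-P$ and
\[
N^{1/2}\bigl(\E\|H_\bN^\one\|_\calF^2\bigr)^{1/2}\ge c\qquad\text{for every $\bN$ with $n\ge2$.}
\]
For each $q>2$, the same arrays satisfy $N^{1/2}(\E\|H_\bN^\one\|_\calF^q)^{1/q}\ge c'\lambda^K$ whenever $n\ge2$, where $c'>0$ and $\lambda>1$ do not depend on $K$ or $\bN$.
\end{theorem}

\begin{remark}\label{rem:smooth}
By Lemma \ref{lem:Gamma}(iii), the unit ball of a separable reproducing kernel Hilbert space with kernel $\kappa$ has $\Gamma_P(\calF)^2\le\int\kappa(x,x)\,dP(x)$. An example is the Sobolev ball of order $s>d/2$ on $[0,1]^d$, with $P$ uniform. Its entropy has order $\varepsilon^{-d/s}$, so $J_\one(1)=\infty$ once $K\ge2s/d$, while Theorem \ref{thm:upper} gives one finite bound for all $K$. Corollary \ref{cor:VC}(ii) exhibits the opposite situation.
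\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The construction depends on the following lemma, which is proved immediately after the theorem.

\begin{lemma}[Prescribing Walsh coefficients]\label{lem:main}
Fix a norm on $\R^p$ and $\varepsilon>0$. Suppose that $\phi:S\to\R^p$ has mean zero and covariance matrix $\Sigma=\sum_{j=1}^py_jy_j^\top$ under $P$. Then there are a cube $G$ and a measurable map $\xi:G\times[0,1]\to S$, carrying the uniform law to $P$, such that
\[
\calN(\Phi)\ge\sum_{j=1}^p\|y_j\|^2-\varepsilon,\qquad\text{where}\quad\Phi(z)=\int_0^1\phi(\xi(z,u))\,du .
\]
\end{lemma}

Take $f_1,\dots,f_p$ and $y_1,\dots,y_p$ from Lemma \ref{lem:Gamma}(ii). Apply Lemma \ref{lem:main} to $\phi=(f_a-Pf_a)_{a\le p}$ with the maximum norm, and with $\varepsilon$ so small that $\calN(\Phi)>c^2$. The resulting $G$, $\xi$ and $\Phi$ do not depend on $K$.

For $K\ge2$, let the $V_{j,i}$ be uniform on $G$ and the $U_\bi$ uniform on $[0,1]$, all independent, and set
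\begin{equation}\label{eq:array}
X_\bi=\xi(V_{1,i_1}+\dots+V_{K,i_K},\,U_\bi).
\end{equation}
This is a $K$-way array with marginal $P$. The sum in \eqref{eq:array} remains uniform when all but one of its terms are fixed. It follows that distinct entries are independent and that $E_jf(X_\bi)=Pf$ for every $j$. Thus all components other than the top one vanish, and $H_\bN^\one=\E_N-P$.

Expand $\Phi$ in characters. Since $\widehat\Phi(0)=0$,
\begin{equation}\label{eq:Z}
\E\bigl[N^{1/2}\E_N\phi\bigm|(V_{j,i})\bigr]=\sum_{a\ne0}\widehat\Phi(a)Z_a,\qquad
Z_a=\prod_{j=1}^K\frac1{\sqrt{N_j}}\sum_{i=1}^{N_j}(-1)^{a\cdot V_{j,i}} .
\end{equation}
Let $Y$ be the maximum norm of this conditional expectation. Jensen's inequality gives $N^{q/2}\E\|H_\bN^\one\|_\calF^q\ge\E Y^q$ for $q\ge1$.

For $a\ne0$, the variable $Z_a$ is a product of $K$ independent normalised Rademacher sums, so $\E Z_a^2=1$. A normalised sum of $m\ge2$ signs has nonconstant modulus, and hence mean modulus below one. This mean tends to $\sqrt{2/\pi}$ as $m\to\infty$. There is therefore an absolute constant $\rho<1$ such that
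\begin{equation}\label{eq:rho}
\E|Z_a|\le\rho^K\qquad(a\ne0,\ n\ge2).
\end{equation}
Distinct nonzero $a$ and $b$ are linearly independent over $\Ft$, so $Z_a$ and $Z_b$ are independent.

Put $x_a=|\widehat\Phi(a)|_\infty|Z_a|$ for $a\ne0$. Let $x_*$ be the largest of these numbers and $r$ the sum of the others. Then $Y\ge(x_*-r)_+$ and $\sum_ax_a^2\le x_*^2+x_*r$. Consequently
\[
Y^2\ge x_*^2-2x_*r\ge\sum_ax_a^2-3x_*r\ge\sum_ax_a^2-\frac32\sum_{a\ne b}x_ax_b .
\]
With $B=\sum_a|\widehat\Phi(a)|_\infty$, we obtain
\[
\E Y^2\ge\calN(\Phi)-\tfrac32B^2\rho^{2K},\qquad \E Y\le B\rho^K .
\]
The first bound exceeds $c^2$ for large $K$, uniformly in $\bN$. For $q>2$, H\"older's inequality then gives
\[
\E Y^q\ge(\E Y^2)^{q-1}(\E Y)^{2-q}\ge c^{2q-2}(B\rho^K)^{2-q}.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:main}}
We use three identities for $\calN$.
\begin{enumerate}
\item[(a)] For $\Psi$ on a product of two cubes, let $\Psi^k(z)=\E_x[\Psi(x,z)(-1)^{k\cdot x}]$ be its partial transform. Then $\calN(\Psi)=\sum_k\calN(\Psi^k)$.
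\item[(b)] If $\ell$ is a surjective linear map between cubes, then $\calN(\Psi\circ\ell)=\calN(\Psi)$.
\item[(c)] If $\Psi(z,y,t)=\Psi_y(z)(-1)^{t\cdot y}$ with $y,t$ in a cube $G'$, then $\calN(\Psi)=\E_y\calN(\Psi_y)$.
\end{enumerate}
The first is immediate, and the second holds because $\ell^\top$ is injective. The third follows from $\widehat\Psi(a,a',b)=|G'|^{-1}(-1)^{a'\cdot b}\widehat{\Psi_b}(a)$.

We first solve a modified problem, in which signs are allowed and the argument of the function is shifted by a random key. Fix a cube $V$ with $|V|\ge8\vee p$. A \emph{code} over $V$ is a quadruple $\sC=(G,\alpha,\beta,\gamma)$. Here $G$ is a cube, $\alpha:G\to V$ is balanced, and $\beta:G\to V$ and $\gamma:G\to\Ft$ are arbitrary maps. For $\psi:V\to\R^p$ and a key $s\in V$, define
\[
(\sC_s\psi)(z)=(-1)^{\gamma(z)+s\cdot\beta(z)}\,\psi(\alpha(z)+s),
\]
and put
\[
\val(\sC,\psi)=\E_s\calN(\sC_s\psi),\qquad\calV(\psi)=\sup_\sC\val(\sC,\psi).
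\]
By Parseval's identity, $\val(\sC,\psi)\le C\,\E_x|\psi(x)|_2^2$, where $|\cdot|_2$ is the Euclidean norm and $C$ depends only on $\|\cdot\|$. Thus $\calV^{1/2}$ is a finite seminorm, and $\calV$ is continuous. The code $(V,\mathrm{id},0,0)$ shows that $\calV(\psi)\ge\calN(\psi)$.

\emph{Step 1: selecting a code by a character.}
Let $T$ be a cube, and let $L\subset T\setminus\{0\}$ have at least two elements. Suppose that a code $\sC^l=(G_l,\alpha_l,\beta_l,\gamma_l)$ over $V$ is given for each $l\in L$. We construct a cube $G$, a balanced map $w:G\to V$ and a map $\theta:G\to T$ such that
\begin{equation}\label{eq:select}
\calN\bigl((-1)^{k\cdot\theta}\,\psi\circ w\bigr)=\val(\sC^k,\psi)\qquad\text{for all $k\in L$ and all $\psi$.}
\end{equation}

Distinct elements of $L$ are linearly independent in pairs. For $l\ne l'$ in $L$, we can therefore choose $u_l,u_{ll'}\in T$ with
\[
l\cdot u_l=1,\qquad l\cdot u_{ll'}=1,\qquad l'\cdot u_{ll'}=0 .
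\]
Let $G$ have a coordinate $z_l\in G_l$ for each $l\in L$, and a coordinate $t_{ll'}\in G_{l'}$ for each ordered pair $l\ne l'$. Set
\[
w=\sum_l\alpha_l(z_l),\qquad
\theta=\sum_l\gamma_l(z_l)\,u_l+\sum_{l\ne l'}\bigl\{\beta_l(z_l)\cdot\alpha_{l'}(z_{l'})+t_{ll'}\cdot z_{l'}\bigr\}u_{ll'} .
\]
The map $w$ is balanced. Fix $k\in L$, and write $y=(z_l)_{l\ne k}$ and $s(y)=\sum_{l\ne k}\alpha_l(z_l)$. In $k\cdot\theta$, the pairs with $l'=k$ have coefficient zero, and the pairs with $l=k$ have coefficient one. Hence
\[
k\cdot\theta=\gamma_k(z_k)+s(y)\cdot\beta_k(z_k)+\sum_{l'\ne k}\tilde t_{l'}\cdot z_{l'}+b(y),
\]
where $b$ depends only on $y$ and $\tilde t_{l'}=\sum_{l\ne l'}(k\cdot u_{ll'})\,t_{ll'}$. Since $w=\alpha_k(z_k)+s(y)$, it follows that
\[
(-1)^{k\cdot\theta}\psi(w)=(-1)^{b(y)}\,(\sC^k_{s(y)}\psi)(z_k)\,(-1)^{\tilde t\cdot y}.
\]
The linear map $t\mapsto\tilde t$ is surjective, because $t_{kl'}$ occurs in $\tilde t_{l'}$ and in no other component. By (b) and (c), the left side of \eqref{eq:select} equals $\E_y\calN(\sC^k_{s(y)}\psi)$. The key $s(y)$ is uniform because $|L|\ge2$. This proves \eqref{eq:select}.

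\emph{Step 2: two inequalities for $\calV$.}
Matrices indexed by $V$ act on $\psi$ one coordinate function at a time. Let $\sW\psi=|V|^{1/2}\widehat\psi$, so that $\sW$ is an orthogonal involution. Let $R$ be a signed permutation matrix, say $(R\psi)(x)=(-1)^{b(x)}\psi(\omega(x))$. We claim that
\begin{equation}\label{eq:bellman}
\calV(\psi)\ge\calV(\sW\psi),\qquad\calV(\psi)\ge\E_s\calV\bigl(R[\psi(\cdot+s)]\bigr).
\end{equation}

For the first inequality, take any code $\sC=(G,\alpha,\beta,\gamma)$. Define a code $\sC'$ on the cube $V\times G$ by
\begin{gather*}
\alpha'(x,z)=x+\beta(z),\qquad\beta'(x,z)=\alpha(z),\\
\gamma'(x,z)=\gamma(z)+\alpha(z)\cdot(x+\beta(z)).
\end{gather*}
With $u=x+\beta(z)+s$, we have $(\sC'_s\psi)(x,z)=(-1)^{\gamma(z)+\alpha(z)\cdot u}\psi(u)$. Its partial transform in $x$ at $k\in V$ is
\[
(-1)^{\gamma(z)+k\cdot(\beta(z)+s)}\,\widehat\psi(\alpha(z)+k)=(-1)^{k\cdot s}|V|^{-1/2}(\sC_k\sW\psi)(z).
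\]
By (a), $\calN(\sC'_s\psi)=\val(\sC,\sW\psi)$ for every $s$. Averaging over $s$ and taking the supremum over $\sC$ gives the first inequality.

For the second, take an arbitrary code $\sC^s$ for each $s\in V$. Apply Step 1 with $T=\Ft\times V$ and $L=\{(1,s):s\in V\}$, and write $\theta=(\theta_0,\theta_1)$. The code
\[
\sC=(G,\ \omega\circ w,\ \theta_1,\ \theta_0+b\circ w)
\]
satisfies $\sC_s\psi=(-1)^{(1,s)\cdot\theta}\,(R[\psi(\cdot+s)])\circ w$. By \eqref{eq:select},
\[
\val(\sC,\psi)=\E_s\val\bigl(\sC^s,R[\psi(\cdot+s)]\bigr).
\]
The codes $\sC^s$ can be optimised separately, which proves \eqref{eq:bellman}.

\emph{Step 3: a minimum principle.}
Fix $\psi$, and consider the compact orbit $\{O\psi:O\text{ orthogonal}\}$. Let $\mathcal M$ be the nonempty closed set on which $\calV$ attains its minimum over this orbit, and let $\psi_0\in\mathcal M$.

The first inequality in \eqref{eq:bellman} gives $\sW\psi_0\in\mathcal M$. In the second, applied to $\psi_0$, every term of the average is at least the minimum, so every term equals it. The term $s=0$ gives $R\psi_0\in\mathcal M$. Thus $\mathcal M$ is invariant under the group generated by $\sW$ and the signed permutations. That group is dense in the orthogonal group by Lemma \ref{lem:dense}, so $\calV$ is constant on the orbit.

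Suppose now that $\E_x[\psi(x)\psi(x)^\top]=\sum_{j\le p}y_jy_j^\top$. Let $\psi'$ have Walsh coefficients $y_1,\dots,y_p,0,\dots,0$. By Parseval's identity, the coordinate functions of $\psi$ and of $\psi'$ have the same Gram matrix. Hence $\psi'$ lies in the orbit of $\psi$, and
\begin{equation}\label{eq:value}
\calV(\psi)=\calV(\psi')\ge\calN(\psi')=\sum_j\|y_j\|^2 .
\end{equation}

\emph{Step 4: removing the key and the signs.}
Suppose first that $(S,P)$ is a cube $D\ne\{0\}$. Take $T=\Ft^r$ with $r$ large, and let $V=D^T$ be the cube of families $v=(v_x)_{x\in T}$. For $k\in T$, put
\[
\psi_k(v)=|T|^{-1/2}\sum_{x\in T}(-1)^{k\cdot x}\phi(v_x).
\]
The terms are independent and centred, so $\psi_k$ has second-moment matrix $\Sigma$. By \eqref{eq:value}, there are codes $\sC^k$ with $\val(\sC^k,\psi_k)\ge\sum_j\|y_j\|^2-\varepsilon/2$. Apply Step 1 to these codes with $L=T\setminus\{0\}$, and define
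\[
\alpha:T\times G\to D,\qquad\alpha(x,z)=w(z)_{x+\theta(z)} .
\]
This map is balanced, because $x+\theta(z)$ is uniform and independent of $z$. The partial transform of $\phi\circ\alpha$ in $x$ at $k$ is $|T|^{-1/2}(-1)^{k\cdot\theta}\,\psi_k\circ w$. By (a) and \eqref{eq:select},
\[
\calN(\phi\circ\alpha)\ge\frac1{|T|}\sum_{k\ne0}\val(\sC^k,\psi_k)\ge(1-2^{-r})\Bigl(\sum_j\|y_j\|^2-\frac\varepsilon2\Bigr).
\]
For large $r$, this proves the lemma for cubes.

\emph{Step 5: a general marginal law.}
Choose a measurable $\iota:[0,1]\to S$ that carries Lebesgue measure to $P$. Identify $D=\Ft^d$ with $\{0,\dots,2^d-1\}$, and put
\[
\phi_d(x)=\int_0^1\phi\bigl(\iota(2^{-d}(x+u))\bigr)\,du .
\]
This function is centred, and its covariance matrix $\Sigma_d$ tends to $\Sigma$ by martingale convergence. The matrix with columns $y_j$ equals $\Sigma^{1/2}O$ for some orthogonal $O$. The columns of $\Sigma_d^{1/2}O$ therefore converge to the $y_j$. Apply Step 4 to $\phi_d$ and these columns, with $d$ large and with $\varepsilon/2$ in place of $\varepsilon$. The map $\xi(z,u)=\iota(2^{-d}(\alpha(z)+u))$ then has the required properties.\qed

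\medskip

The same lemma shows that the top Hoeffding projection has no special structure once $K$ is unrestricted.

\begin{theorem}[Universality of the Hoeffding projection]\label{thm:proj}
Let $\mathcal L$ be a finite-dimensional space of centred functions in $L^2(P)$, let $\Pi:\mathcal L\to\mathcal L$ be an orthogonal projection, and let $\varepsilon>0$. For some $K$, there is a $K$-way array with marginal $P$ such that
\[
\bigl\|\pi_\one f-(\Pi f)(X_\one)\bigr\|_2\le\varepsilon\|f\|_{P,2}\qquad\text{for all $f\in\mathcal L$.}
\]
\end{theorem}

\begin{proof}
Choose an orthonormal basis $f_1,\dots,f_p$ of $\mathcal L$ whose first $r$ elements span the range of $\Pi$. Apply Lemma \ref{lem:main} to $\phi=(f_l)_{l\le p}$, with the maximum norm and with the standard basis vectors as the $y_j$, so that $\calN(\Phi)\ge p-\varepsilon^2$. Partition $G\setminus\{0\}$ into sets $\Lambda_l$ on which $|\widehat\Phi_l|=|\widehat\Phi|_\infty$, and put $\Lambda=\Lambda_1\cup\dots\cup\Lambda_r$.

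List the elements of $G\setminus\Lambda$ as $b_1,\dots,b_K$, with $0$ listed twice. Define the array by \eqref{eq:array}, but now take $V_{j,i}$ uniform on $\{z:b_j\cdot z=0\}$. The sum $V=\sum_jV_{j,1}$ is still uniform on $G$, so the marginal is $P$. The sign $(-1)^{a\cdot V_{j,1}}$ is identically one if $a\in\{0,b_j\}$, and is centred otherwise. Hence
\[
\prod_j(\mathrm{Id}-E_j)\,(-1)^{a\cdot V}=1\{a\in\Lambda\}\,(-1)^{a\cdot V}.
\]
The residual $\zeta_l=f_l(X_\one)-\Phi_l(V)$ integrates to zero over $U_\one$, so every $E_j$ annihilates it. Therefore
\[
\pi_\one f_l=\sum_{a\in\Lambda}\widehat\Phi_l(a)(-1)^{a\cdot V}+\zeta_l .
\]
We have $\Lambda_l\subset\Lambda$ for $l\le r$ and $\Lambda_l\cap\Lambda=\emptyset$ for $l>r$. Parseval's identity now gives
\begin{align*}
\sum_l\|\pi_\one f_l-(\Pi f_l)(X_\one)\|_2^2
&\le\sum_l\Bigl(\sum_{a\notin\Lambda_l}\widehat\Phi_l(a)^2+\E\zeta_l^2\Bigr)\\
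&=p-\calN(\Phi)\le\varepsilon^2 .
\end{align*}
The Cauchy--Schwarz inequality extends the bound to all of $\mathcal L$.
\end{proof}

This yields a lower bound for moments below two. Unlike Theorem \ref{thm:lower}, it uses the design $\bN=\one$, and so it concerns only inequalities that hold for all sample sizes, as \eqref{eq:chiang} does.

\begin{corollary}\label{cor:q}
For $1\le q\le2$,
\[
\tfrac12\Gamma_P(\calF)\le\sup\ |I_{\bN,\e}|^{1/2}\bigl(\E\|H_\bN^\e\|_\calF^q\bigr)^{1/q}\le\Gamma_P(\calF),
\]
where the supremum runs over all $K$, $\bN\in\mathbb N^K$, $\e\ne\bm0$ and arrays with marginal $P$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. For $0<c<\Gamma_P(\calF)$, take $f_1,\dots,f_p$ and $Z$ from Lemma \ref{lem:Gamma}(ii), and put $\phi=(f_a-Pf_a)_{a\le p}$. Regard $\phi$ and $Z$ as independent vectors on the product space $S\times\R^p$. They are centred and have the same covariance, so the coordinates of $\phi+Z$ are orthogonal to those of $\phi-Z$. The projection $\Pi$ onto the span of the former thus satisfies $\Pi\phi=(\phi+Z)/2$.

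Apply Theorem \ref{thm:proj} on the product space and keep the $S$-valued part of the array. With $\bN=\one$, we obtain
\[
\E\|H_\bN^\one\|_\calF\ge\E|\pi_\one\phi|_\infty\ge\tfrac12\E|\phi+Z|_\infty-\eta
\]
for any prescribed $\eta>0$. By Jensen's inequality, $\E|\phi+Z|_\infty\ge\E|Z|_\infty>c$.
\end{proof}

Finally, we specialise to the classes in Corollary 1 of \citet{Chiang}. A class is of \emph{VC-type} $(A,v)$ if, for every finitely supported $Q$ and every $0<\varepsilon\le1$, it can be covered by at most $(A/\varepsilon)^v$ balls of radius $\varepsilon\|F\|_{Q,2}$ in $L^2(Q)$. The threshold for a bound free of $K$ is $v=2$.

\begin{corollary}\label{cor:VC}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\calF$ is of VC-type $(A,v)$ with $v<2$, and that $\sigma>0$ satisfies $\sup_f\|f\|_{P,2}\le\sigma\le\|F\|_{P,2}$. Then
\[
\Gamma_P(\calF)\le C_{A,v}\,\sigma^{1-v/2}\|F\|_{P,2}^{v/2}.
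\]
\item[(ii)] The class $\{1_{(-\infty,t]}:t\in\R\}$, which is of VC-type with $v=2$, has $\Gamma_P(\calF)=\infty$ for every atomless $P$ on $\R$.
\item[(iii)] For $v>2$, there are $c>0$ and $\lambda>1$ with the following property. For every $K$ and every $\bN$ with $n\ge2$, some array and some class of VC-type $(2,v)$ with envelope $1$ satisfy $N^{1/2}\E\|H_\bN^\one\|_\calF\ge c\lambda^K$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Approximating $P$ by empirical measures shows that a $2^{-j}\sigma$-separated subset of $\calF$ in $L^2(P)$ has at most $M_j=(3A2^j\|F\|_{P,2}/\sigma)^v$ elements. Take the finite subclass and the vector $Z$ from Lemma \ref{lem:Gamma}(ii), and choose maximal $2^{-j}\sigma$-separated subsets for $j\ge0$. Join each point at level $j\ge1$ to a nearest point at level $j-1$, and each point at level $0$ to zero. There are at most $M_j$ links at level $j$, and the increment of $Z$ along each has $L^2$ norm at most $2^{1-j}\sigma$. Hence
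\[
(\E|Z|_\infty^2)^{1/2}\le\sum_{j\ge0}2^{1-j}\sigma M_j^{1/2},
\]
and summing the geometric series proves the claim.

(ii) Take the indicators at the quantiles $a/M$, $1\le a<M$, with equal weights. Their covariance matrix has entries $(a\wedge b)/M-ab/M^2$. It is $M^{-1}$ times the inverse of the second-difference matrix, whose eigenvalues are $4\sin^2(\pi j/2M)$. Thus
\[
\Gamma_P(\calF)\ge\sum_{j=1}^{M-1}\frac1{2M\sin(\pi j/2M)}\ge\frac1\pi\sum_{j=1}^{M-1}\frac1j\longrightarrow\infty .
\]

(iii) Let $Z$ have the law of $Z_a$ in \eqref{eq:Z}, and put $w=\sup_{t>0}t^v\Pr(|Z|>t)$. With $T=\rho^{-K}/2$, the bound \eqref{eq:rho} gives
\[
1=\E Z^2\le T\,\E|Z|+\int_T^\infty2t\Pr(|Z|>t)\,dt\le\frac12+\frac{2wT^{2-v}}{v-2}.
\]
Hence $w\ge(v-2)T^{v-2}/4$. Choose $t$ with $t^v\Pr(|Z|>t)\ge w/2$, and let $M=\lceil1/\Pr(|Z|>t)\rceil$.

On $S=\Ft^M$, take $X_\bi=\sum_jV_{j,i_j}$ with independent uniform summands, and $f_a(x)=M^{-1/v}(-1)^{x_a}$ for $a\le M$. This class has $M$ elements and diameter at most $2M^{-1/v}$, so it is of VC-type $(2,v)$. The variables $N^{1/2}H_\bN^\one(f_a)$ are independent copies of $M^{-1/v}Z$. The expected maximum of their moduli is at least
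\[
(1-e^{-1})M^{-1/v}t\ge(1-e^{-1})(w/4)^{1/v},
\]
which grows exponentially in $K$.
\end{proof}

\begin{remark}\label{rem:operators}
Let $u$ be an operator between real Banach spaces, and suppose that $\calN(u\circ\Psi)\le C^2\E\|\Psi\|^2$ for every function $\Psi$ on every cube. Then $\calV(u\circ\psi)\le C^2\E\|\psi\|^2$, and Step 3 gives
\[
\sum_j\Bigl\|\sum_iO_{ji}\,ux_i\Bigr\|^2\le C^2\sum_i\|x_i\|^2\qquad\text{for every orthogonal matrix $O$.}
\]
This is the criterion for $u$ to factor through a Hilbert space with constant $C$ \citep[Chapter 2]{Pisier}. \citet{Kwapien} obtained characterisations of this kind for identity operators. For general operators, the statement is the real Walsh analogue of a question on Fourier type $2$ that \citet{Hinrichs} records as open. We do not know whether it has since been answered elsewhere.
\end{remark}

\section{Conclusion}

For a pointwise measurable class with a square-integrable envelope, the best second-moment bound on the normalised Hoeffding components that is valid for all $K$ is $\Gamma_P(\calF)$. The dependence on $K$ in the second-moment inequality can thus be removed exactly when the centred class lies in a Hilbert--Schmidt ellipsoid. It must remain even for the empirical distribution function of a continuous variable.

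Two questions are left open. Our construction uses compactness, so it gives no estimate of the number of indices needed to approach $\Gamma_P(\calF)$. We also do not know whether the lower bound in Corollary \ref{cor:q} holds for $q<2$, up to a constant, when all sample sizes are required to be large.

\appendix
\section{Auxiliary Lemmas}

The first lemma collects standard facts about $2$-summing norms in the form used above. For $f_1,\dots,f_p\in\calF$, write $\Sigma=(\Cov_P(f_a,f_b))_{a,b}$.

\begin{lemma}[Properties of $\Gamma_P$]\label{lem:Gamma}
\leavevmode
\begin{enumerate}
\item[(i)] If a random vector $Z$ has $\E ZZ^\top\preceq\Sigma$, then $\E|Z|_\infty^2\le\Gamma_P(\calF)^2$.
\item[(ii)] If $0<c<\Gamma_P(\calF)$, there are $f_1,\dots,f_p\in\calF$ and $y_1,\dots,y_p\in\R^p$ with $\sum_jy_jy_j^\top=\Sigma$ and $\sum_j|y_j|_\infty^2>c^2$. There is also a centred random vector $Z$ with covariance $\Sigma$ and $|Z|_\infty>c$ almost surely.
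\item[(iii)] $\Gamma_P(\calF)^2$ is the infimum of $\sum_j\|g_j\|_{P,2}^2$ over the sequences $(g_j)$ whose ellipsoid $\{\sum_jc_jg_j:\sum_jc_j^2\le1\}\subset L^2(P)$ contains $f-Pf$ for every $f\in\calF$.
\end{enumerate}
\end{lemma}

\begin{proof}
For weights $\nu$, let $D$ be the diagonal matrix with entries $\sqrt{\nu_a}$.

(i) Assume that $m^2=\E|Z|_\infty^2>0$. Partition the probability space into events $\Omega_a$ on which $|Z_a|=|Z|_\infty$. Put $\nu_a=\E[Z_a^21_{\Omega_a}]/m^2$, and discard the indices with $\nu_a=0$. The variables $\eta_a=Z_a1_{\Omega_a}/(m\sqrt{\nu_a})$ are orthonormal. The matrix $M=(\sqrt{\nu_a}\,\E[Z_a\eta_b])_{a,b}$ has trace $m$, and Bessel's inequality gives $MM^\top\preceq D\Sigma D$. Therefore
\[
m\le\tr[(MM^\top)^{1/2}]\le\tr[(D\Sigma D)^{1/2}]\le\Gamma_P(\calF).
\]

(ii) Choose functions and weights such that $B=(D\Sigma D)^{1/2}$ has trace greater than $c$. The columns $y_j$ of $D^{-1}B$ satisfy $\sum_jy_jy_j^\top=\Sigma$ and
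\[
s^2:=\sum_j|y_j|_\infty^2\ge\sum_jB_{jj}^2/\nu_j\ge(\tr B)^2>c^2 .
\]
Take $Z=\pm s\,y_J/|y_J|_\infty$, where $\Pr(J=j)=|y_j|_\infty^2/s^2$ and the sign is symmetric and independent of $J$.

(iii) The trace in \eqref{eq:Gamma} is the nuclear norm of $x\mapsto\sum_a\sqrt{\nu_a}\,x_a(f_a-Pf_a)$. Given an ellipsoid, this map is a product of two operators with Hilbert--Schmidt norms at most $1$ and $(\sum_j\|g_j\|_{P,2}^2)^{1/2}$. This proves one inequality.

Conversely, suppose that $\Gamma_P(\calF)<\infty$, and define $u:L^2(P)\to\ell_\infty(\calF)$ by $uh=(\Cov_P(f,h))_f$. Let $h_1,\dots,h_m$ satisfy $\sum_j\langle h_j,h\rangle^2\le\|h\|_{P,2}^2$ for all $h$. Applying (i) to finitely many coordinates of $\sqrt m\,uh_J$, with $J$ uniform, gives $\sum_j\|uh_j\|_\infty^2\le\Gamma_P(\calF)^2$. Thus $u$ has $2$-summing norm at most $\Gamma_P(\calF)$. By Pietsch's factorisation theorem \citep[Chapters 2 and 4]{DJT}, $u=u_2u_1$, where $u_1:L^2(P)\to\ell_2$ has Hilbert--Schmidt norm at most $\Gamma_P(\calF)$ and $\|u_2\|\le1$. Take the $g_j$ to be the images of the standard basis of $\ell_2$ under $u_1^*$.
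\end{proof}

The second lemma is a simple relative of the universality theorem of \citet{Shi}.

\begin{lemma}[A dense subgroup]\label{lem:dense}
Let $V$ be a cube with $|V|\ge8$. The signed permutation matrices and $\sW=|V|^{-1/2}((-1)^{a\cdot x})_{a,x\in V}$ generate a dense subgroup of the orthogonal group of $\R^V$.
\end{lemma}

\begin{proof}
The group contains the reflection that negates one coordinate, and the conjugate of this reflection by $\sW$. Their normal vectors meet at an angle $\vartheta$ with $\cos^2\vartheta=1/|V|$, and their product is a rotation through $2\vartheta$. The number $2\cos2\vartheta=4/|V|-2$ is not an algebraic integer, so the rotation has infinite order. The closure of the group therefore has a nonzero Lie algebra $\mathfrak g$, which consists of skew-symmetric matrices.

Take $M\in\mathfrak g$ with $M_{ij}\ne0$. Averaging $D_{ii}D_{jj}\,DMD$ over the diagonal sign matrices $D$ removes every entry except those at $(i,j)$ and $(j,i)$. Conjugation by permutations then shows that $\mathfrak g$ contains all skew-symmetric matrices. The closure thus contains the special orthogonal group, and it also contains a reflection.
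\end{proof}

\end{document}
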